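# Adaptive Convex Combination of Filter-Bank Zero-Attracting Filters for Sparse System Identification with Strongly Colored Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-attracting affine projection filters are meant to exploit an unknown level of sparsity while remaining insensitive to input color. We construct a filter that provably does both on a tapped delay line, without the independence assumption. The input and noise are Gaussian, the noise variance $\sigma^2$ is known, and the system has an unknown number $K$ of active taps out of $L$. Suppose an ARMA model of the input spectrum is available to within 10 dB, and the system is fixed for three blocks of $N$ samples. Then, with high probability, the excess error on the third block is at most $\sigma^2K/N$ times a polynomial in the model order and $\log(L+N)$, provided $N/K$ exceeds such a polynomial. Neither the bound nor the required $N$ depends on the eigenvalue spread, the correlation time or the tap sizes. After a one-time design, a block costs nearly linear time. If the spectrum is unknown, the same holds with the model order replaced by a known bound on the total variation of the log-spectrum. We also give an AR(1) example in which the convex combination of APA and ZA-APA, at unit step size and projection order at least $L$, retains an error of order $\sigma^2L/N$.

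## I. Introduction

Echo paths and multipath channels have long impulse responses in which few taps matter. Least squares on $N$ samples has an excess mean square error (EMSE) of about $\sigma^2L/N$. An oracle that knows the $K$ active positions achieves about $\sigma^2K/N$. Proportionate updates [2] and zero attraction [3] try to recover part of this gain, and both have been joined to the affine projection algorithm (APA) to cope with colored input. The zero-attracting version is ZA-APA [4].

The right amount of attraction depends on the sparsity, which changes with time. Convex combinations [5] address this by running several filters at once [6]. Gogineni and Chakraborty [1] combined APA with ZA-APA to obtain robustness to sparsity and color together. Their closed-form results assume white input and independent regressors, and their evidence for colored input is a simulation. Whether an efficient filter can keep the sparsity gain under arbitrarily strong color was left open.

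Results from compressed sensing and statistics cover parts of this question. Near-oracle guarantees hold for a delay line with white input [7]. For dependent Gaussian data, the Lasso guarantees of [8] deteriorate polynomially in the spread $\kappa=\sup S/\inf S$ of the spectrum $S$. For worst-case designs and sparse outputs, there is a conditional barrier to removing the condition number [9].

The closest work is that of Kelner, Koehler, Meka and Rohatgi [10]. They remove the condition number by a wavelet-like preconditioner when the inverse covariance has small treewidth, which includes autoregressive models. Their regressors are independent, so $N$ of them contain $NL$ input samples. A delay line supplies only $N+L-1$ samples, possibly all within one correlation time. Spectral zeros also make the inverse covariance dense in general.

In this paper we remove both the spread and the correlation time from the guarantee, on a single delay line, for Gaussian ARMA inputs with an approximately known spectrum (Theorem 1). With an unknown ARMA spectrum, the dependence on the spread is polylogarithmic, and the result extends to all spectra whose logarithm has bounded variation (Theorem 2). We know of no earlier efficient filter with either guarantee. The filter has three parts:

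- a zero attractor that acts on the outputs of a filter bank matched to the input;
- a causal error feedback that handles very narrow spectral peaks;
- a cascade of convex combinations that adapts to $K$.

Several ideas are borrowed. Multiscale preconditioning is from [10], and our filter bank is a finite-range decomposition in the sense of [11]. Shrinkage with a decreasing threshold follows [12], and the cascade is a sequential form of Lepski's method [13]. The concentration argument uses [7] and the covering method of [14].

## II. Problem Formulation, Proposed Algorithm and Main Results

We observe
$$d(n)=\mathbf u^T(n)\mathbf w_{opt}+\epsilon(n),\qquad \mathbf u(n)=[u(n),\dots,u(n-L+1)]^T .$$
The filter output $y(n)$ may use $u$ up to time $n$ and $d$ up to time $n-1$. Its *a priori* error is $e_a(n)=\mathbf u^T(n)\mathbf w_{opt}-y(n)$. The filter works in blocks of $N$ samples, and we describe the block $0\le n<N$. By appending zero taps we assume $L\ge N$, except in Section VI.

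### A. Assumptions and Definitions

Let $z=e^{-\mathrm i\omega}$ denote the unit delay and $\int$ the mean over the unit circle. A vector $\mathbf v$ has transfer function $V=\sum_n v_nz^n$. The Toeplitz matrix of a function $f$ has quadratic form $\int f|V|^2$. We write $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^T\mathbf M\mathbf v$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**A1)** The input is zero-mean stationary Gaussian, with spectral density $S$ and covariance matrix $\mathbf R$. The noise is white Gaussian and independent of the input, with known variance $\sigma^2>0$.

**A2)** During $-2N\le n<N$ the system is fixed and has at most $K\ge1$ nonzero taps. The filter does not know $K$, and the system is arbitrary at other times.

**A3)** The filter is given an integer $r\ge p+q+1$ and a model $S_0=|B/A|^2$, where
$$A=\prod_{i=1}^p(1-a_iz),\qquad B=b_0\prod_{i=1}^q(1-b_iz)$$
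are real polynomials with $b_0\ne0$, $|a_i|<1$ and $|b_i|\le1$ for $i\ge1$. The model satisfies
$$\int \operatorname{dist}\big(S/S_0,\,[1/10,1]\big)\le r/N .$$

In particular, A3 holds if $S_0/10\le S\le S_0$. Fix $\delta\in(0,1)$ and put
$$\Lambda=\ln(8L/\delta),\qquad \eta=e^{-\Lambda},\qquad \Theta=r^7\Lambda^9 .$$

### B. The Component Filters

Let $t_0$ be the largest power of two not exceeding $N/(C_0r^6\Lambda^8)$, where $C_0$ is a large absolute constant. Component $l\ge0$ is intended for at most $2^l$ active taps and has parameter $t=2^{-l}t_0$. We use every $l$ for which $t\ge3r\Lambda$.

*Prefilter.* Put $\varrho=e^{-\Lambda/t}$. Let $\alpha_i=a_i$ if $|a_i|\le\varrho$, and $\alpha_i=\varrho a_i/|a_i|$ otherwise. Thus $|\alpha_i|^t\le\eta$. Define
$$H=\sum_n h_nz^n=\prod_{i=1}^p\Big[(1-a_iz)\sum_{n<t}(\alpha_iz)^n\Big].\tag{1}$$
This polynomial is real, has $h_0=1$, and has degree at most $pt\le N$. Put $x=h*u$, and define $\mathbf x(n)$ in the same way as $\mathbf u(n)$.

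*Filter bank.* For $\alpha=\alpha_i$ and $1\le 2^k\le t$, set
$$E_k=\sum_{n<2^k}(\alpha z)^n,\qquad \tau_k=\frac{|E_k|^2}{2^k\int|E_k|^2},\qquad 
f_{i,k}=\begin{cases}\dfrac{\tau_k|E_k|^2}{2+2|\alpha|^{2^{k+1}}},&2^k<t,\\[2mm] \tau_k|E_k|^2,&2^k=t.\end{cases}$$
Let $F_i=\sum_kf_{i,k}$ and $\tilde S=2|B|^2\prod_iF_i$.

Expand this product into terms indexed by $(k_1,\dots,k_p)$. Each term is a nonnegative trigonometric polynomial of degree at most $D=q+2\sum_i(2^{k_i}-1)$. Collect the terms with the same $j=\lceil\log_2(D+1)\rceil$. Each group sum is even, because the poles are closed under conjugation. The Fejér–Riesz theorem writes it as $|P_j|^2$, where $P_j$ is real and has at most $2^j$ taps. Hence
$$\tilde S=\sum_{j=0}^J|P_j|^2,\qquad 2^J\le4rt\le L .$$
Define
$$\chi=\sum_j2^j\int\frac{|P_j|^2}{\tilde S}\ \ge1,\qquad \nu_j=\int\frac{|P_j|^2}{\tilde S}+\chi2^{-J}.$$

Let $\mathbf T\mathbf v$ stack the coefficient vectors of $P_0V,\dots,P_JV$. Its entries are indexed by pairs $(j,n)$, and there are at most $2L^2$ of them. Then $\mathbf Q=\mathbf T^T\mathbf T$ is the Toeplitz matrix of $\tilde S$. Put $\mathbf T^+=\mathbf Q^{-1}\mathbf T^T$. The map $\operatorname{clip}_\rho$ clips entry $(j,n)$ to $[-\rho\sqrt{\nu_j},\rho\sqrt{\nu_j}]$.

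*Weight update.* Let $\mathbf X$ have rows $\mathbf x^T(n)$ and let $\mathbf d'$ have entries $(h*d)(n)$, for $-N\le n<0$. Put $\rho_*=1920\,\sigma\sqrt{\Lambda/N}$. Start from $\mathbf v=\mathbf 0$ and $\rho=\rho_*+\|\mathbf d'\|$. While $\rho\ge\rho_*$, repeat
$$\begin{aligned}\mathbf v'&=\mathbf v+N^{-1}\mathbf Q^{-1}\mathbf X^T(\mathbf d'-\mathbf X\mathbf v),\\ 
\mathbf v&\leftarrow\mathbf v'-\mathbf T^+\operatorname{clip}_\rho(\mathbf T\mathbf v'),\qquad \rho\leftarrow\tfrac{79}{80}\rho .\end{aligned}\tag{2}$$
Call the result $\mathbf w_l$. For a white model, $\mathbf T$ is a multiple of the identity and (2) is entrywise zero attraction. The output of the component is
$$y_l(n)=\mathbf u^T(n)\mathbf w_l-\sum_{i\ge1}h_i\big[d(n-i)-\mathbf u^T(n-i)\mathbf w_l\big].\tag{3}$$

### C. The Combination

Put $\Xi_l=C_1\sigma^22^l\Theta$, where $C_1$ is a large absolute constant. For the largest $l$, let $\bar y_l=y_l$. For decreasing $l$, let
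$$\bar y_l(n)=\lambda_l(n)y_l(n)+[1-\lambda_l(n)]\bar y_{l+1}(n),$$
where $\lambda_l(n)$ is the largest number in $[0,1]$ for which
$$\sum_{m=0}^n\lambda_l^2(m)\,[y_l(m)-\bar y_{l+1}(m)]^2\le6\,\Xi_l .\tag{4}$$
The overall output is $y=\bar y_0$.

### D. Main Results

**Theorem 1.** *Assume A1–A3 and $N\ge CK\Theta$. With probability at least $1-\delta$, the following hold.*

*(a) The combination satisfies*
$$\frac1N\sum_{n=0}^{N-1}e_a^2(n)\le C\,\frac{\sigma^2K}{N}\,\Theta .$$

*(b) If also $1-|a_i|\ge CK\Theta/N$ for all $i$, then the component $l=\lceil\log_2K\rceil$ satisfies*
$$\|\mathbf w_l-\mathbf w_{opt}\|_{\mathbf R}^2\le C\,\frac{\sigma^2K}{N}\,r\Lambda^2 .$$

*After a design step that does not depend on the data, a block takes $O\big(L\log^3L\,\log(L+\|\mathbf d\|/\sigma)\big)$ exact arithmetic operations. Here $\mathbf d$ holds the preceding $2N$ desired samples.*

Let $\mathrm{TV}$ denote total variation around the circle.

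**Theorem 2.** *Assume A1 and A2. Suppose the filter knows nothing about $S$ except an integer $\Omega\ge\mathrm{TV}(\ln S)+\ln L$, and chooses its model from the last $N$ input samples as in Section V. If $N\ge CK\Omega^{99}$, then with probability at least $0.99$,*
$$\frac1N\sum_{n=0}^{N-1}e_a^2(n)\le C\,\frac{\sigma^2K}{N}\,\Omega^{99}.$$

A nonconstant ARMA spectrum takes each value at most $2\max(p,q)$ times, so it has $\mathrm{TV}(\ln S)\le2\max(p,q)\ln\kappa$. We have not optimized the constants or exponents.

## III. Performance Analysis of a Component Filter

Fix a component with $2^l\ge K$. Its parameter satisfies
$$\frac{N}{2C_0}\le 2^l\,t\,r^6\Lambda^8\le\frac N{C_0}.\tag{5}$$

### A. Analysis of the Prefilter and the Filter Bank

**Lemma 1.** *For any integer $1\le t\le L$ and any $|a_i|\le1$, the polynomial (1) satisfies $|H|^2\le e^{3p\Lambda/t}$ on the circle.*

*Proof.* Each factor equals $\frac{1-az}{1-\alpha z}\,(1-(\alpha z)^t)$. If $\alpha\ne a$, then for some $s\in[0,1]$,
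$$\Big|\frac{1-az}{1-\alpha z}\Big|^2=\frac{(1-|a|)^2+4|a|s}{(1-\varrho)^2+4\varrho s}\le\frac4{(1+\varrho)^2}\le\frac1\varrho .$$
The first inequality follows by checking $s=0$ and $s=1$. Finally, $\varrho^{-1}(1+\eta)^2\le e^{3\Lambda/t}$. ∎

Since $t\ge3r\Lambda$ and $h_0=1$, this gives
$$|H|^2\le e,\qquad \int|H-1|^2=\int|H|^2-1\le 6p\Lambda/t.\tag{6}$$

The next lemma shows that each pole adds only a logarithm to the mean filter length $\chi$, wherever the pole lies.

**Lemma 2.** *We have*
$$(1-\eta)^2\le|1-\alpha_iz|^2F_i\le(1+\eta)^2,\qquad \chi\le Cr\Lambda .\tag{7}$$
*The spectrum of $x$ is $(g_0+g_1)\tilde S$, where $g_0,g_1$ are even, $1/40\le g_0\le1$ and $\int|g_1|\le r/N$.*

*Proof.* Put $z_k=(\alpha z)^{2^k}$. Then $(1-\alpha z)E_k=1-z_k$ and $E_{k+1}=(1+z_k)E_k$. Also $\int|E_{k+1}|^2=(1+|z_k|^2)\int|E_k|^2$. The parallelogram law gives, for $2^k<t$,
$$\tau_k-\tau_{k+1}=\tau_k\frac{|1-z_k|^2}{2+2|z_k|^2}=|1-\alpha z|^2f_{i,k}.$$
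With $2^m=t$ and $\tau_0=1$, the sum telescopes:
$$|1-\alpha z|^2F_i=1-\tau_m+\tau_m|1-z_m|^2 .$$
Since $0\le\tau_m\le1$ and $|z_m|\le\eta$, the first claim follows.

It follows too that $f_{i,k}/F_i\le2\tau_k$, so $\int f_{i,k}/F_i\le2^{1-k}$. Now $2^j\le2(D+1)$, and $D$ is additive over the poles. Therefore
$$\chi\le2(q+1)+4\sum_{i,k}2^k\int\frac{f_{i,k}}{F_i}\le2(q+1)+8p(m+1)\le Cr\Lambda .$$

Finally,
$$\frac{|H|^2S_0}{\tilde S}=\frac12\prod_i\frac{|1-(\alpha_iz)^t|^2}{|1-\alpha_iz|^2F_i}\in[\tfrac14,1],$$
because $\big(\frac{1-\eta}{1+\eta}\big)^{2p}\ge1-4p\eta\ge\frac12$. The last claim now follows from A3. ∎

Define
$$\|\boldsymbol\zeta\|_\nu=\sum_{j,n}\sqrt{\nu_j}\,|\zeta_{j,n}|,\qquad \theta=\tfrac1{320},\qquad s=3\cdot2^l\chi/\theta^2 .$$
Let $I$ be the support of $\mathbf T\mathbf w_{opt}$. It has at most $K2^j$ entries in channel $j$, and $\sum_j2^j\nu_j\le3\chi$. By Cauchy–Schwarz,
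$$\|\boldsymbol\zeta_I\|_\nu\le\theta\sqrt s\,\|\boldsymbol\zeta\|\quad\text{for all }\boldsymbol\zeta .\tag{8}$$

### B. Analysis of the Dual Filters

Write $\tilde S=|G|^2$, where $G$ has degree less than $L$ and no zeros in the open unit disk. Let $\boldsymbol\phi_{j,n}$ be the columns of $\mathbf T^+$, with transfer functions $\Phi_{j,n}$.

**Lemma 3.** *We have $\|\boldsymbol\phi_{j,n}\|_{\mathbf Q}^2\le\nu_j$ and $\|G\Phi_{j,n}\|_\infty\le Cr^2\Lambda^2$.*

*Proof.* Let $\mathcal V_m=\{GV:\deg V<m\}$, with complex coefficients. Let $\Pi$ be the orthogonal projection of $L^2$ onto $\mathcal V_L$. Put $\Psi=z^n\,\overline{P_j/G}$. For every $\mathbf v$,
$$\langle GV,\Psi\rangle=(\mathbf T\mathbf v)_{j,n}=\langle GV,G\Phi_{j,n}\rangle .$$
Hence $G\Phi_{j,n}=\Pi\Psi$. Since $\int|\Psi|^2\le\nu_j$, the first claim follows. Since $|\Psi|\le1$, the second follows from an $L^1$ bound on the kernel $k(z,z')$ of $\Pi$, which we now prove.

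Choose unit vectors $U_1,U_2$ giving the orthogonal decompositions
$$\mathcal V_{L+1}=z\mathcal V_L\oplus\mathbb CU_1=\mathcal V_L\oplus\mathbb CU_2 .$$
The conjugate-linear isometry $GV\mapsto Gz^L\overline V$ exchanges $\mathcal V_L$ and $z\mathcal V_L$, so $|U_1|=|U_2|$. Computing the kernel of $\mathcal V_{L+1}$ in both ways gives the Christoffel–Darboux identity
$$(1-z\overline{z'})\,k(z,z')=U_1(z)\overline{U_1(z')}-U_2(z)\overline{U_2(z')} .$$
Members of $\mathcal V_L$ have degree less than $2L$, so $|k|\le2L$. Thus
$$|k(z,z')|\le\min\big\{2L,\ 2\|U_1\|_\infty^2/|z-z'|\big\}.\tag{9}$$

It remains to bound $U_1$. The members of $\mathcal V_{L+1}$ that vanish at $0$ form exactly $z\mathcal V_L$. Hence $|U_1(0)|^2\ge|F(0)|^2/\int|F|^2$ for every nonzero $F\in\mathcal V_{L+1}$.

Let $H_B$ be the polynomial (1) built from the zeros $b_i$, with parameter $\lfloor L/r\rfloor$. It is divisible by $B$, and Lemma 1 gives $|H_B|^2\le e^{6r^2\Lambda/L}$. Take $F=WH_B$, where $W=G\prod_i(1-\alpha_iz)/B$. Then $F/G$ is a polynomial of degree at most $L$, so $F\in\mathcal V_{L+1}$.

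By (7), $|W|^2$ lies between $2(1-\eta)^{2p}$ and $2(1+\eta)^{2p}$ on the circle. The function $W$ has no zeros or poles in the open disk, so Jensen's formula gives the same bounds for $|W(0)|^2$. Therefore
$$|U_1(0)|^2\ge(1-4p\eta)\,e^{-6r^2\Lambda/L}\ge1-7r^2\Lambda/L .$$
The other coefficients of $U_1$ number at most $2L$ and have total energy at most $7r^2\Lambda/L$. Hence $\|U_1\|_\infty\le1+r\sqrt{14\Lambda}$. Integrating (9) over $z'$ gives at most $Cr^2\Lambda^2$. ∎

### C. Concentration of the Data Matrix

Let $\mathbf R_0$ be the Toeplitz matrix of $g_0\tilde S$, so that $\mathbf Q/40\preceq\mathbf R_0\preceq\mathbf Q$. Define the convex symmetric set
$$\mathcal B=\{\mathbf T^+\boldsymbol\zeta:\ \|\boldsymbol\zeta\|_\nu\le\sqrt s,\ \|\mathbf T^+\boldsymbol\zeta\|_{\mathbf Q}\le1\}.$$

We use the following result [7, Theorem 3.1 and (2.1)]. Let $\mathcal A$ be a set of matrices with radius $d_F$ in the Frobenius norm and radius $d_o$ in the operator norm. Let $\gamma=\int_0^{d_o}\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N$ is its covering number in the operator norm. For a standard Gaussian vector $\boldsymbol\xi$ and $b>0$,
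$$\sup_{\mathbf A\in\mathcal A}\big|\|\mathbf A\boldsymbol\xi\|^2-\|\mathbf A\|_F^2\big|\le C(\gamma^2+\gamma d_F+d_od_F)+b,\tag{10}$$
except with probability at most $2\exp\big(-c\min\{b^2/(d_o^2(\gamma+d_F)^2),\,b/d_o^2\}\big)$.

**Lemma 4.** *Let the rows of $\mathbf X$ be $N$ consecutive vectors $\mathbf x^T(n)$. If $C_0$ is large enough, then with probability at least $1-2\eta$,*
$$\big|\mathbf v_1^T(\mathbf X^T\mathbf X/N-\mathbf R_0)\mathbf v_2\big|\le\theta\quad\text{for all }\mathbf v_1,\mathbf v_2\in\mathcal B.\tag{11}$$
*Moreover, $\int|H|^2S|V|^2\le2$ for all $\mathbf v\in\mathcal B$.*

*Proof.* The set $\mathcal B$ lies in the convex hull of the at most $4L^2$ points $\pm\sqrt{s/\nu_j}\,\boldsymbol\phi_{j,n}$. We have $s/\nu_j\le C2^l2^J$. By Lemma 3 and (5), all these points satisfy $\|GV\|_\infty\le\Delta$, where
$$\Delta^2=Cr^5\Lambda^42^lt,\qquad r\Delta^2\Lambda^4/N\le C/C_0 .\tag{12}$$

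Write $\mathbf X\mathbf v/\sqrt N=\mathbf A_{\mathbf v}\boldsymbol\xi$, with $\boldsymbol\xi$ standard Gaussian and $\mathbf A_{\mathbf v}$ linear in $\mathbf v$. Then $N\mathbf A_{\mathbf v}\mathbf A_{\mathbf v}^T$ is the $N\times N$ Toeplitz matrix of $(g_0+g_1)|GV|^2$. A unit vector of length $N$ has transfer function bounded by $\sqrt N$. Hence, for every $\mathbf v$,
$$\|\mathbf A_{\mathbf v}\|^2\le\frac{2r}N\|GV\|_\infty^2,\qquad 
\big|\|\mathbf A_{\mathbf v}\|_F^2-\|\mathbf v\|_{\mathbf R_0}^2\big|\le\frac rN\|GV\|_\infty^2 .\tag{13}$$
On $\mathcal B$ the last quantity is at most $\theta/4$. Since $\|\mathbf A_{\mathbf v}\|_F^2=\int|H|^2S|V|^2$, this proves the final claim and gives $d_F^2\le2$.

We next cover $\mathcal B$ in the norm $\|GV\|_\infty$. By Bernstein's inequality for polynomials, this norm is equivalent, up to absolute constants, to the largest absolute real or imaginary part of $GV$ at $16L$ equally spaced points. Given a point of the convex hull, average $k$ independent random vertices whose mean is that point. By Hoeffding's inequality, some such average lies within $C\Delta\sqrt{\Lambda/k}$ of it. There are at most $(4L^2)^k$ averages. Together with the volume bound in $\mathbb R^L$, this gives
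$$\ln\mathcal N(\mathcal B,\varepsilon)\le\min\{C\Delta^2\Lambda^2/\varepsilon^2,\ L\ln(3\Delta/\varepsilon)\},\qquad 0<\varepsilon\le\Delta .$$
Splitting the entropy integral at $\Delta/\sqrt L$ bounds it by $C\Delta\Lambda^2$.

By (12) and (13), $\gamma^2\le C/C_0$ and $d_o^2\le C/(C_0\Lambda^4)$. Apply (10) with $b=\theta/8$. For large $C_0$, the form in (11) is at most $\theta/2$ in absolute value when $\mathbf v_1=\mathbf v_2$, with probability at least $1-2\eta$. Polarization with $(\mathbf v_1\pm\mathbf v_2)/2\in\mathcal B$ gives (11). ∎

### D. Convergence and Excess Error Analysis

**Lemma 5.** *If $C_1$ is large enough, then with probability at least $1-8\eta$,*
$$\mathbf w_l-\mathbf w_{opt}\in\rho_*\sqrt s\,\mathcal B,\qquad \sum_{n=0}^{N-1}\big[\mathbf u^T(n)\mathbf w_{opt}-y_l(n)\big]^2\le\Xi_l .$$

*Proof.* Assume (11) on both windows $[-N,0)$ and $[0,N)$. This fails with probability at most $4\eta$.

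*Noise.* We have $\mathbf d'=\mathbf X\mathbf w_{opt}+\boldsymbol\epsilon'$, where $\boldsymbol\epsilon'$ is independent of the input. By (6), its covariance is at most $e\sigma^2\mathbf I$. Also $\boldsymbol\phi_{j,n}/\sqrt{\nu_j}\in\mathcal B$. Given the input, each $\boldsymbol\phi_{j,n}^T\mathbf X^T\boldsymbol\epsilon'/(N\sqrt{\nu_j})$ is therefore Gaussian with variance at most $6\sigma^2/N$. Except with probability $4L^2\eta^3\le\eta$, all of them have modulus at most $6\sigma\sqrt{\Lambda/N}=\theta\rho_*$. Then
$$|\mathbf v^T\mathbf X^T\boldsymbol\epsilon'|/N\le\theta\rho_*\sqrt s\quad\text{for all }\mathbf v\in\mathcal B.\tag{14}$$

We show that (2) maintains the invariant $\mathbf v-\mathbf w_{opt}\in\bar\rho\,\mathcal B$, where $\bar\rho=\rho\sqrt s$.

*Initial step.* Put $w=\|\mathbf w_{opt}\|_{\mathbf Q}$. By (8), $\mathbf w_{opt}\in w\mathcal B$. By (11) and (14),
$$\frac{w^2}{80}\le\frac{\mathbf w_{opt}^T\mathbf X^T(\mathbf d'-\boldsymbol\epsilon')}{N}\le w\Big(\sqrt{2/N}\,\|\mathbf d'\|+\theta\rho_*\sqrt s\Big).$$
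Since $\sqrt s\ge320$, we get $w\le\sqrt s\,(\|\mathbf d'\|+\rho_*)$, as required.

*Inductive step.* Put
$$\mathbf e=\mathbf v-\mathbf w_{opt},\qquad \boldsymbol\zeta=\mathbf T\mathbf v'-\operatorname{clip}_\rho(\mathbf T\mathbf v')-\mathbf T\mathbf w_{opt}.$$
The new error is $\mathbf e_+=\mathbf T^+\boldsymbol\zeta$. Let $\beta_1=\|\boldsymbol\zeta\|_\nu/\sqrt s$ and $\beta_2=\|\boldsymbol\zeta\|$. As $\mathbf T\mathbf T^+$ is an orthogonal projection, $\|\mathbf e_+\|_{\mathbf Q}\le\beta_2$. Hence $\mathbf e_+\in\max(\beta_1,\beta_2)\,\mathcal B$.

The clipped vector is a subgradient of $\rho\|\cdot\|_\nu$ at $\mathbf T\mathbf w_{opt}+\boldsymbol\zeta$. Therefore
$$\beta_2^2\le\boldsymbol\zeta^T\mathbf T(\mathbf v'-\mathbf w_{opt})+\rho\big(\|\mathbf T\mathbf w_{opt}\|_\nu-\|\mathbf T\mathbf w_{opt}+\boldsymbol\zeta\|_\nu\big).$$
By (8), the second term is at most $\rho(2\|\boldsymbol\zeta_I\|_\nu-\|\boldsymbol\zeta\|_\nu)\le\bar\rho(2\theta\beta_2-\beta_1)$. The first term equals
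$$\mathbf e_+^T(\mathbf Q-\mathbf R_0)\mathbf e-\mathbf e_+^T(\mathbf X^T\mathbf X/N-\mathbf R_0)\mathbf e+\mathbf e_+^T\mathbf X^T\boldsymbol\epsilon'/N .$$
We have $0\preceq\mathbf Q-\mathbf R_0\preceq(1-8\theta)\mathbf Q$ and $\rho\ge\rho_*$. By (11) and (14), this term is at most $(1-8\theta)\bar\rho\beta_2+2\theta\bar\rho(\beta_1+\beta_2)$. Altogether,
$$\beta_2^2+(1-2\theta)\bar\rho\beta_1\le(1-4\theta)\bar\rho\beta_2 .$$
This gives $\beta_2\le\frac{79}{80}\bar\rho$ and, on maximizing over $\beta_2$, $\beta_1\le\bar\rho/4$. The invariant is preserved. At termination $\rho<\rho_*$, which proves the first claim.

*Output error.* By (3),
$$\mathbf u^T(n)\mathbf w_{opt}-y_l(n)=\mathbf x^T(n)(\mathbf w_{opt}-\mathbf w_l)+\sum_{i\ge1}h_i\epsilon(n-i).$$
Inequality (11) on $[0,N)$ is uniform over $\mathcal B$, so it applies to the data-dependent vector $\mathbf w_l$. The first term thus has energy at most $2N\rho_*^2s\le C\sigma^22^lr\Lambda^2$.

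The second term is a Gaussian vector. By (5) and (6), its mean energy is at most $12C_0\sigma^22^l\Theta$, and its covariance is at most $8\sigma^2\mathbf I$. By Gaussian concentration, its norm exceeds the square root of its mean energy by more than $4\sigma\sqrt\Lambda$ with probability at most $\eta$. The second claim follows. ∎

## IV. Analysis of the Mixing Parameters for Various Sparsity Levels

*Proof of Theorem 1.* Let $l_*=\lceil\log_2K\rceil$. This component exists when $N\ge12C_0K\Theta$. There are at most $L$ components, so Lemma 5 holds for all $l\ge l_*$ with probability at least $1-8L\eta=1-\delta$. Signal norms below are taken over the block.

*1) Components that allow enough active taps.* For $l\ge l_*$ below the top index,
$$\|y_l-y_{l+1}\|^2\le(1+\sqrt2)^2\,\Xi_l<6\,\Xi_l .$$
By downward induction, (4) gives $\lambda_l\equiv1$ and $\bar y_l=y_l$.

*2) Components that allow too few active taps.* For $l<l_*$ we know nothing about $y_l$. However, (4) enforces $\|\bar y_l-\bar y_{l+1}\|^2\le6\,\Xi_l$. Hence
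$$\|e_a\|\le\sqrt{\Xi_{l_*}}+\sum_{l<l_*}\sqrt{6\,\Xi_l}\le7\sqrt{\Xi_{l_*}},$$
which proves (a).

Under the hypothesis of (b), relation (5) gives $|a_i|\le\varrho$ for component $l_*$. Then $H=\prod_i(1-(a_iz)^t)$, so $|H|^2\ge1/2$. Lemmas 4 and 5 give $\|\mathbf w_{l_*}-\mathbf w_{opt}\|_{\mathbf R}^2\le4\rho_*^2s$, which proves (b).

For the cost, an iteration of (2) takes $O(\log L)$ FFT convolutions of length $O(L)$. Here $\mathbf Q^{-1}$ is applied by the Gohberg–Semencul formula, from its precomputed first column. There are $O(\log(L+\|\mathbf d\|/\sigma))$ iterations and $O(\log L)$ components. Each output (3) costs $O(L\log^2L)$ per block by zero-delay convolution [15]. ∎

The filter keeps no memory of $d$ beyond two blocks. After a change of the system, the bound therefore applies again, with the new $K$, once two complete blocks have passed.

## V. An Approach to the Unknown-Spectrum Case

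Assumption A3 tolerates a wrong model on a few narrow bands. This is what makes a suitable model learnable from $N$ input samples.

*Proof of Theorem 2.*

*1) Band powers.* Put $M=\lfloor N/(C_2\Omega^2)\rfloor$, with $C_2$ large. Divide $[0,\pi]$ into $4M\Omega$ equal cells with centers $\omega_k$. Let $D_k$ be the filter
$$\Big(M^{-1}\sum_{n<M}(e^{\mathrm i\omega_k}z)^n\Big)^{\Omega},$$
rescaled so that $\int|D_k|^2=1$. Let $\hat s_k$ be its average output power over $\lfloor N/2\rfloor$ consecutive outputs computed from the record. The mean of $\hat s_k$ is $\bar s_k=\int S|D_k|^2$.

At distance $b$ from $\omega_k$, the bracketed expression has modulus between $1-M^2b^2/24$ and $\min\{1,\pi/(Mb)\}$. Its mean square is $1/M$. The squared rescaling factor therefore lies in $[M,2\pi M\sqrt\Omega]$. It follows that:

- $|D_k|^2\ge M/2$ on cell $k$;
- $|D_k|^2\le2\pi M\sqrt\Omega$ everywhere;
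- $|D_k|^2\le L\,9^{-\Omega}$ when $b\ge10/M$.

Call a cell *regular* if $\ln S$ varies by at most $1/20$ within distance $10/M$ of its center. These neighborhoods overlap at most $C\Omega$ times, so at most $C\Omega^2$ cells are irregular.

Consider a regular cell. Since $\kappa L\le e^\Omega$, the distant frequencies contribute at most $(e/9)^\Omega S(\omega_k)$ to $\bar s_k$. Hence $|\ln(\bar s_k/S(\omega_k))|\le0.06$. Also, $\hat s_k$ is a weighted sum of squares of independent standard Gaussians, with weights at most
$$C\sup_\omega\big(S|D_k|^2\big)/N\le C\bar s_k/(C_2\Omega).$$
By Bernstein's tail inequality and a union bound, with probability at least $0.998$,
$$|\ln\hat s_k-\ln S(\omega)|\le0.15\quad\text{throughout every regular cell }k.\tag{15}$$

For any cell, $\mathbb E\,e^{-b\hat s_k}\le(1+2b\bar s_k)^{-1/2}$ for $b>0$. Taking $b=1/(2\varepsilon\bar s_k)$ gives $\Pr(\hat s_k\le\varepsilon\bar s_k)\le\sqrt{e\varepsilon}$. Choose $\varepsilon=c\,\Omega^{-4}$ and use Markov's inequality for the upper tail. With probability at least $0.998$,
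$$\varepsilon\le\hat s_k/\bar s_k\le1/\varepsilon\quad\text{on every irregular cell}.\tag{16}$$
Assume (15) and (16) from now on.

*2) A step function.* Sweep through the cells while keeping an integer level, initially the integer nearest to $\log_2\hat s_1$. Whenever the level differs from $\log_2\hat s_k$ by more than $1$, reset it to the nearest integer. Let $\hat S$ equal $2^{\text{level}}$ on each cell, and extend it evenly. Then $\hat S/\hat s_k\in[1/2,2]$ on cell $k$.

Between consecutive resets, $\ln\hat s_k$ changes by more than $0.34$. If both cells are regular, (15) shows that $\ln S$ changes by more than $0.04$. So there are at most $C\Omega^2$ resets. Each changes the level by at most $C\Omega$, by (15) and (16). Hence, almost everywhere,
$$\hat S=2^{k_0}\prod_{i=1}^{n_0}\big(1+\mathbf 1\{\pm(\cos\omega-x_i)>0\}\big),\qquad n_0\le C\Omega^3,\tag{17}$$
where the $x_i$ are cosines of cell boundaries. For a given $S$, at most $e^{C\Omega^4}$ functions can arise in this way.

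*3) A rational model.* Following Newman [16], put
$$Z(x)=\prod_{j=0}^m(x+2^{-j})^m,\qquad \psi(x)=\frac{Z(x)^2}{Z(x)^2+Z(-x)^2}.$$
The denominator is positive on $\mathbb R$, and $0\le\psi\le1$. For $2^{-m}\le x\le2$, all the ratios $|x-2^{-j}|/(x+2^{-j})$ are at most $1$, and one of them is at most $1/3$. Thus $|\psi(x)-\mathbf 1\{x>0\}|\le9^{-m}$ for $2^{-m}\le|x|\le2$.

Take $m=\lceil C\Omega^3\rceil$ with $C$ large. Replace each indicator in (17) by $\psi(\pm(\cos\omega-x_i))$, multiply by $3$, and call the result $S_0$. By the Fejér–Riesz theorem, it is an ARMA spectrum with $p,q\le2m(m+1)n_0\le C\Omega^9$.

We check A3 on three sets.

- The set where $|\cos\omega-x_i|<2^{-m}$ for some $i$ has measure at most $Cn_02^{-m/2}$. On it, $S/S_0\le2^{n_0}e^\Omega/\varepsilon$. It contributes at most $1/N$.
- On the rest of the regular cells, $S_0/(3\hat S)\in[1/1.1,1.1]$. By (15), $S/S_0\in[1/10,1]$ there.
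- On the rest of an irregular cell, $S_0\ge\varepsilon\bar s_k$, while the integral of $S$ over the cell is at most $2\bar s_k/M$. These cells contribute at most $C\Omega^2/(M\varepsilon)\le C\Omega^8/N$.

So A3 holds with $r=\lceil C\Omega^9\rceil$.

*4) Reuse of the data.* Run the filter with $\delta=e^{-C\Omega^4}$, with $C$ large. Apply Theorem 1 to every model counted in step 2 that satisfies A3. With probability at least $0.999$, its conclusion holds for all of them, and hence for the selected one. Finally, $\Theta\le C\Omega^{63}\Omega^{36}$. ∎

*Remark (band-limited input).* Suppose $S$ is bounded and monotone on each of $m$ arcs covering the circle. It may vanish on whole bands. Suppose also that a bound $\|\mathbf w_{opt}\|\le W$ is known.

Let the filter add independent white Gaussian noise of variance $\vartheta=10^{-5}\sigma^2/(NW^2)$ to its own copy of $u$. The new log-spectrum has variation at most $2m\ln(1+\sup S/\vartheta)$. By Pinsker's inequality, the data are within $0.003$ in total variation distance of data from a system driven by the dithered input. By Markov's inequality, the two noiseless outputs differ in energy by at most $\sigma^2$, except with probability $10^{-4}$. So Theorem 2 holds with this variation in place of $\mathrm{TV}(\ln S)$, with probability $0.98$.

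## VI. Comparison with the APA and ZA-APA Combination and Discussion

Consider the scheme of [1] with unit step size, vanishing regularization and projection order $N\ge L$. APA then equals the least squares estimate $\mathbf w_{LS}$ on the window. The combined weight vector is
$$\mathbf w_{LS}-(1-\lambda)\rho\,\operatorname{sgn}(\mathbf w_2),$$
where $\mathbf w_2$ is the previous ZA-APA iterate. As in [1], suppose that $\mathbf w_2$ has the correct signs on the active taps. The next result covers every choice of $\rho$ and $\lambda$, even one made with hindsight.

**Proposition 1.** *Assume A1, with an AR(1) input whose pole satisfies $1-1/(K+1)\le a<1$. Let the system have $K$ consecutive positive taps that avoid the two ends. Let $\mathcal S$ be the set of vectors in $[-1,1]^L$ that equal $1$ on these taps. Whenever the sample covariance satisfies $\mathbf R/2\preceq\hat{\mathbf R}\preceq2\mathbf R$,*
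$$\mathbb E\Big[\inf_{b\in\mathbb R,\ \mathbf s\in\mathcal S}\|\mathbf w_{LS}-b\,\mathbf s-\mathbf w_{opt}\|_{\mathbf R}^2\ \Big|\ u\Big]\ge\frac{\sigma^2L}{2N}\Big(1-\frac{CL^{1/3}}K\Big).$$

*Proof.* Normalize the innovation variance to $1$. Then
$$\|\mathbf v\|^2_{\mathbf R^{-1}}=a\sum_i(v_{i+1}-v_i)^2+(1-a)^2\sum_{0<i<L-1}v_i^2+(1-a)(v_0^2+v_{L-1}^2).$$
Let $\mathbf v$ equal $\sin(\pi i/(K+1))$ on the $i$th active tap and $0$ elsewhere. Then $\mathbf v^T\mathbf s\ge K/2$ and $\|\mathbf v\|^2_{\mathbf R^{-1}}\le C/K$. By Cauchy–Schwarz, $\mathbf f=\hat{\mathbf R}^{1/2}\mathbf s$ satisfies $\|\mathbf f\|^2\ge cK^3$.

The same formula shows that $\mathbf R^{-1}$ dominates half the path Laplacian, whose eigenvalues are $4\sin^2(\pi k/2L)$ for $0\le k<L$. So all but the top $k$ eigenvalues of $\hat{\mathbf R}$ are at most $L^2/k^2$. If $\mathbf P$ projects onto its top $k$ eigenvectors, then $\|(\mathbf I-\mathbf P)\mathbf f\|^2\le L^3/k^2$.

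Given the input, $\boldsymbol\xi=\sqrt N\sigma^{-1}\hat{\mathbf R}^{1/2}(\mathbf w_{LS}-\mathbf w_{opt})$ is standard Gaussian. Subtracting a multiple of $\mathbf f$ lowers $\|\boldsymbol\xi\|^2$ by at most
$$\frac{(\boldsymbol\xi^T\mathbf f)^2}{\|\mathbf f\|^2}\le2\|\mathbf P\boldsymbol\xi\|^2+\frac{CL^3}{k^2K^3}\|\boldsymbol\xi\|^2,$$
uniformly in $\mathbf s$. With $k=\lceil L^{4/3}/K\rceil$, the right side has mean at most $CL^{4/3}/K$. (If $k\ge L$, the claim is trivial.) Since $\mathbf R\succeq\hat{\mathbf R}/2$, the result follows. ∎

For example, take $K=\lceil\sqrt L\rceil$, $a=1-1/(K+1)$ and $N=L^4$. Then $\mathbb E\|\hat{\mathbf R}-\mathbf R\|_F^2\le CL^2K^3/N\to0$ and $\mathbf R\succeq\mathbf I/4$, so the covariance condition holds with probability tending to one. The entrywise combination has EMSE at least of order $\sigma^2L/N$. For fixed $\delta$, Theorem 1(b) gives $O(\sigma^2\sqrt L\log^2L/N)$ on the same problem.

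Our results have three limitations. The constants and logarithmic factors are large, especially in Theorem 2, and no simulations are reported, so we claim no gain at a particular practical filter length. For poles extremely close to the circle, the guarantee concerns the output with its feedback term, and not the weights alone. Proposition 1 does not cover projection orders below $L$ or other step sizes.

## VII. Conclusions

For Gaussian ARMA inputs with an approximately known spectrum, zero attraction in a matched filter bank attains the oracle error up to a polynomial in the model order and logarithms. This holds on a single delay line, for any eigenvalue spread and correlation time, at nearly linear cost per block and without knowing the sparsity. When the spectrum is unknown, the extra factor is polynomial in a known bound on the total variation of its logarithm. Non-Gaussian inputs and practical constants remain open.
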